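# Exact Error Rates of the Online Lasso for the Density-convoluted Support Vector Machine with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the online lasso estimator for the density-convoluted support vector machine becomes more accurate as data batches accumulate. The estimator replaces the historical loss by a quadratic form centered at the previous estimate, and its known error bound has an unspecified dependence on the number of batches $b$. We determine this dependence. For batches of size $n$ and the usual tuning parameters, the $\ell_2$-error has exact order $\sqrt{sb\log p/n}$, so it increases with $b$. A different schedule reduces the error to $\sqrt{s\log p/n}$, the rate of a single batch. We prove that in high dimensions no tuning rule that keeps the interim estimates near the target can do better, even if it knows the whole stream and the true parameter. The lower bound holds for every distribution satisfying our regularity and signal conditions. In the worst case, the same barrier applies to the SCAD and MCP penalties. With geometrically growing batches, the estimator attains the offline rate with a constant free of $b$.

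*Key words and phrases:* Folded-concave penalty, Lower bound, Online lasso estimator, Streaming data, Support vector machine.

## 1. Introduction

Many data sets now arrive as a stream of batches, and the raw observations are discarded soon after they are processed. An estimator must then be updated from the newest batch and a summary of the past. Its accuracy should improve as batches accumulate, ideally at the rate of the offline estimator that sees all the data.

Methods for this task fall into two groups. The first approximates the historical loss by a quadratic function (Luo and Song, 2020). For sparse high-dimensional models, Luo et al. (2023) centered the quadratic at the previous estimate and added a lasso penalty. This omits the linear term of the Taylor expansion, which does not vanish at a penalized estimator. Xie et al. (2025) used the same construction for quantile regression. The second group consists of first-order algorithms, such as forward-backward splitting (Duchi and Singer, 2009) and dual averaging (Xiao, 2010). McMahan (2011) showed that the former implicitly keeps a linearization of every past penalty.

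The support vector machine (SVM) of Cortes and Vapnik (1995) has a non-smooth loss, which Wang et al. (2023) smoothed to obtain the density-convoluted SVM (DCSVM). Rao et al. (2025) combined the DCSVM with the centered quadratic surrogate; see also Zhou et al. (2026). For $s$ nonzero coefficients among $p$, and $N_b$ observations in $b$ batches, Rao et al. bound the $\ell_2$-error by $c_b\sqrt{s\log p/N_b}$. They note that $c_b$ must depend on $b$, and they assume $b=o(\log N_b)$. In the corresponding bound of Luo et al. (2023), the factor grows exponentially in $b$.

The omitted linear term has recently attracted attention. Gao et al. (2026) and Ham et al. (2026) restore it and obtain bounds uniform in $b$ for smooth losses. Ham et al. also compute the distortion of the least squares score at the second batch. Closest to our work, Guo et al. (2026) give a noiseless least squares example with orthonormal active columns in which repeated shrinkage extinguishes the support. To our knowledge, the order of $c_b$ under a general random design has remained unknown. It has also remained unknown whether better tuning or a different penalty could repair the original estimator.

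We answer both questions. For equal batch sizes, $c_b$ has exact order $b$ under the usual tuning and $\sqrt b$ under the best tuning. The reason is a conflict between two effects. Each update needs a penalty large enough to suppress the noise of its own batch, while the shrinkage caused by these penalties adds up over time. Folded-concave penalties do not resolve the conflict, because they can miss coefficients that are too small to be detected in one batch.

Section 2 describes the estimator and its accumulated penalty. Section 3 gives the upper and lower bounds, and Section 4 concludes. All proofs appear in the Supplementary Materials at the end.

**Notations.** We write $\|v\|_q$ for the $\ell_q$-norm of a vector, $\|A\|_2$ for the spectral norm of a matrix, and $\|A\|_{\max}$ for its largest absolute entry. For positive semidefinite $A$, let $\|v\|_A=(v^\top Av)^{1/2}$. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Unless stated otherwise, positive constants depend only on the constant $M$ of Section 3. The constants $c$ and $C$ may change from line to line. The constant $c_0$ is fixed and sufficiently small, and $C_0$ is fixed and sufficiently large.

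## 2. Methodology

### 2.1 Density-convoluted Support Vector Machine

Let $y\in\{-1,1\}$ be a label, $x\in\mathbb R^p$ a feature vector, and $z=yx$. The target is
$$\beta^0=\arg\min_\beta\ \mathbb E(1-z^\top\beta)_+,$$
with support $S$ of size $s$. The Hessian of the population loss at $\beta^0$ is $H=\mathbb E\{\delta(1-z^\top\beta^0)zz^\top\}$, where $\delta(\cdot)$ is the Dirac function.

For a kernel $K$ and a bandwidth $h$, put $K_h(t)=K(t/h)/h$ and $\psi_h(t)=\int_{-\infty}^tK_h(u)\,du$. The convoluted loss $L_h(t)=\int(1-u)_+K_h(u-t)\,du$ is convex, with
$$L_h'(t)=-\psi_h(1-t),\qquad L_h''(t)=K_h(1-t).$$

### 2.2 Online Lasso Estimator

Independent copies of $(x,y)$ arrive in batches $\mathcal D_1,\ldots,\mathcal D_b$ of sizes $n_1,\ldots,n_b$. Let $N_l=n_1+\cdots+n_l$ and $F_l(\beta)=\sum_{i\in\mathcal D_l}L_{h_l}(z_i^\top\beta)$. Starting from $Q_0=0$, the estimator (2.12) of Rao et al. (2025) is
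$$\widehat\beta_l\in\arg\min_\beta\Big\{\tfrac12\|\beta-\widehat\beta_{l-1}\|_{Q_{l-1}}^2+F_l(\beta)+N_l\lambda_l\|\beta\|_1\Big\},\qquad Q_l=Q_{l-1}+\nabla^2F_l(\widehat\beta_l).\tag{2.1}$$
Our results hold for any choice among the minimizers. The optimality condition is
$$Q_{l-1}(\widehat\beta_l-\widehat\beta_{l-1})+\nabla F_l(\widehat\beta_l)+N_l\lambda_l\kappa_l=0,\tag{2.2}$$
where $\kappa_l$ is a subgradient of $\|\cdot\|_1$ at $\widehat\beta_l$.

### 2.3 Accumulated Penalty

Let $\Delta_l=\widehat\beta_l-\beta^0$. Summing (2.2) over the batches gives the identity
$$Q_b\Delta_b=-\sum_{l=1}^bN_l\lambda_l\kappa_l-\sum_{l=1}^b\nabla F_l(\beta^0)+\sum_{l=1}^bR_l,\tag{2.3}$$
where $R_l=\nabla^2F_l(\widehat\beta_l)\Delta_l-\nabla F_l(\widehat\beta_l)+\nabla F_l(\beta^0)$ is a Taylor remainder. The offline lasso has one penalty term, whereas (2.3) has $b$ of them. This is the analogue of the observation of McMahan (2011). We therefore define
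$$\Lambda_b=\frac1{N_b}\sum_{l=1}^bN_l\lambda_l,\qquad b_*=\frac1{N_b}\Big(\sum_{l=1}^b\sqrt{n_l}\Big)^2,\qquad \rho_b=\sqrt{\frac{b_*\log p}{N_b}}.$$
We call $\Lambda_b$ the accumulated penalty and $b_*$ the effective number of batches. If every batch has size $n$, then $b_*=b$ and $\rho_b=\sqrt{\log p/n}$.

## 3. Theoretical Results

We work under the following assumptions, for a fixed constant $M\ge4$.

**Assumption 1.** $\|x\|_\infty\le M$, and $\|v^\top x\|_{\psi_2}\le M\|v\|_2$ for all $v$.

**Assumption 2.** The smallest eigenvalue of $H$ is at least $1/M$.

**Assumption 3.** There is an index $d$ with $|\beta_d^0|\ge1/M$ such that the conditional density $f$ of $x_d$ given $(y,x_{-d})$ is continuously differentiable on $\mathbb R$, with $f+|f'|\le M$.

**Assumption 4.** $K$ is a symmetric Lipschitz probability density, and $K(t)+|K'(t)|\le M(1+|t|)^{-4}$ almost everywhere.

**Assumption 5.** The batch sizes and bandwidths are deterministic, $h_1\ge\cdots\ge h_b$, and $b\le p$.

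**Remark 1.** Assumptions 1–4 follow Rao et al. (2025), with the sub-Gaussian bound and the kernel tail bound added. The Gaussian and Epanechnikov kernels are covered. We need neither independent features nor an irrepresentable condition.

### 3.1 Upper Bound on the Estimation Error

The first result shows that the error is governed by $N_l\lambda_l/n_l$, the penalty per new observation.

**Theorem 1.** *Suppose Assumptions 1–5 hold and $N_l\le MN_{l-1}$ for $l\ge2$. Let $\theta_1,\ldots,\theta_b$ be numbers such that $N_l\theta_l^2$ is nondecreasing and*
$$C_0\sqrt{\log p/n_l}\le\theta_l\le c_0h_l/s,\qquad h_l^2\le M\sqrt s\,\theta_l.\tag{3.1}$$
*Then, with probability at least $1-C/p$, every tuning sequence with $n_l\theta_l\le N_l\lambda_l\le Mn_l\theta_l$ satisfies*
$$\|\widehat\beta_l-\beta^0\|_2\le C\sqrt s\,\theta_l,\qquad\|\widehat\beta_l-\beta^0\|_1\le Cs\,\theta_l,\qquad l=1,\ldots,b.$$

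The constant does not depend on $b$. The main difficulty is the $\ell_1$-bound, because the usual cone argument loses a factor of $b$. We show instead that at each update either the $\ell_1$-norm of the estimator decreases by a prescribed amount, or the estimator has $O(s)$ nonzero entries.

### 3.2 Lower Bound for Arbitrary Tuning

Fix a radius $r$ with
$$\max_{l\le b}\Big\{s\sqrt{\log p/n_l}+\sqrt s\,h_l^2\Big\}\le r\le c_0h_b.\tag{3.2}$$
We call a sequence of estimates *$r$-stable* if $\max_{l\le b}\|\widehat\beta_l-\beta^0\|_1\le r$. The radius may be much larger than the error $s\sqrt{\log p/n_l}$ of a lasso fitted to one batch. High dimensionality enters through the condition
$$N_br^2\le p^{1-1/M}.\tag{3.3}$$

**Lemma 1** (Smallest admissible tuning parameter). *Suppose Assumptions 1–5, (3.2) and (3.3) hold. There is a constant $c_1\in(0,1]$ with the following property. For each $l\le b$, with probability at least $1-Cp^{-c}$, every $r$-stable sequence that satisfies (2.2) with $\|\kappa_l\|_\infty\le1$ has*
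$$N_l\lambda_l\ge2c_1\sqrt{n_l\log p}.$$

Thus the quadratic term, however large, cannot take over the job of suppressing the new noise. The next theorem shows that all of these penalties appear in the final error.

**Theorem 2.** *Suppose Assumptions 1–5 and (3.2) hold, and*
$$b_*\ge C_0,\qquad\frac1{N_b}\sum_{l=1}^bn_lh_l^2\le c_0\sqrt s\,\rho_b,\qquad\min_{j\in S}|\beta_j^0|\ge\frac{4r}s.\tag{3.4}$$
*With probability at least $1-Cp^{-c}$, the following statements hold simultaneously for all $\lambda_1,\ldots,\lambda_b\ge0$ for which (2.1) is $r$-stable.*

*(a) If (3.3) holds, then $\Lambda_b\ge c_1\rho_b$.*

*(b) If $\Lambda_b\ge c_1\rho_b$, then $\|\widehat\beta_b-\beta^0\|_2\ge c\sqrt s\,\Lambda_b$.*

*In particular, under (3.3),*
$$\|\widehat\beta_b-\beta^0\|_2\ge c\sqrt{b_*}\,\sqrt{\frac{s\log p}{N_b}}.$$

Theorem 2 applies to each distribution satisfying its conditions, and not only to a least favorable one. Since it is simultaneous in the tuning parameters, it covers cross-validation and even choices based on $\beta^0$ or on future batches. Under its conditions, the offline rate is possible only if $b_*$ stays bounded.

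**Remark 2.** Stability expresses the purpose of an online method, which is to give a usable estimate after every batch. In the least squares analogue, some such restriction is necessary. There, setting $\lambda_1=\cdots=\lambda_{b-1}=0$ reproduces the offline lasso at time $b$, but leaves all earlier estimates unregularized.

### 3.3 Exact Dependence on the Number of Batches

We now use equal batch sizes and the bandwidth order of Rao et al. (2025).

**Corollary 1.** *Suppose Assumptions 1–5 hold with $n_l=n$, $h_l=(s\log p/N_l)^{1/4}$, $b\to\infty$ and $\min_{j\in S}|\beta_j^0|\ge h_b/s$. Fix $C_\lambda\ge C_0$. The following statements hold with probability tending to one, with implied constants depending on $M$ and $C_\lambda$.*

*(i) If $s^3b^3\log p=o(n)$ and $\lambda_l=C_\lambda\sqrt{\log p/N_l}$, then*
$$\|\widehat\beta_b-\beta^0\|_2\asymp b\sqrt{\frac{s\log p}{N_b}}=\sqrt{\frac{sb\log p}n}.$$

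*(ii) If $s^3b\log p=o(n)$ and $\lambda_l=C_\lambda\sqrt{n\log p}/N_l$, then*
$$\|\widehat\beta_b-\beta^0\|_2\asymp\sqrt b\sqrt{\frac{s\log p}{N_b}}=\sqrt{\frac{s\log p}n}.$$

*(iii) If $s^3b\log p=o(n)$ and $p\ge N_b$, then every tuning sequence satisfies*
$$\|\widehat\beta_b-\beta^0\|_2\ge c\sqrt{\frac{s\log p}n}\qquad\text{or}\qquad\max_{l\le b}\|\widehat\beta_l-\beta^0\|_1>c_0h_b\gg s\sqrt{\frac{\log p}n}.$$

Part (i) identifies the order of the $\ell_2$ constant in Theorem 2 of Rao et al. (2025), and it allows polynomially many batches. Parts (ii) and (iii) show that the optimally tuned estimator has the same rate as one that discards every batch but the last.

**Remark 3.** The limit on $b$ in (ii) and (iii) comes from the shrinking bandwidth. Take instead $h_l^2\equiv c_0\sqrt{s\log p/n}$ and assume $s^3\log p=o(n)$. Then both conclusions hold for all $b\ge C_0$ with $N_b\le p^{3/4}$.

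Growing batches, on the other hand, remove the loss. Let $n_l=2^{l-1}n_1$ with $s^3\log p=o(n_1)$, and use the bandwidths and tuning of part (i) with $C_\lambda\ge2C_0$. Theorem 1 applies with $\theta_l=\lambda_l$ and gives the offline rate, with a constant free of $b$.

The following proposition describes the usual tuning when the stream continues indefinitely. It is the DCSVM counterpart of the example of Guo et al. (2026), and it needs no model for the data.

**Proposition 1.** *Fix $p$ and $n_l=n$. Suppose Assumption 4 holds, $h_l\asymp l^{-1/4}$ and $\lambda_l\gtrsim l^{-1/2}$. Then, for every data sequence with $\|x_i\|_\infty\le M$, we have $\widehat\beta_l=0$ for all sufficiently large $l$.*

### 3.4 Folded-concave Penalties

A natural remedy is a penalty that does not shrink large coefficients. Replace $\lambda_l\|\beta\|_1$ in (2.1) by $\sum_jP_{\lambda_l}(|\beta_j|)$, where
$$(\lambda-Mt)_+\le P_\lambda'(t)\le\lambda,\qquad t>0.\tag{3.5}$$
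This includes the lasso, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). We allow $\widehat\beta_l$ to be any stationary point. That is, (2.2) holds with $\|\kappa_l\|_\infty\le1$, and $\lambda_l\kappa_{l,j}=P'_{\lambda_l}(|\widehat\beta_{l,j}|)\operatorname{sgn}(\widehat\beta_{l,j})$ whenever $\widehat\beta_{l,j}\neq0$.

**Theorem 3.** *Suppose Assumptions 1–5, (3.2), (3.3) and (3.5) hold, $n_l=n$, and $h_1^2+br^2/h_b\le c_0\sqrt{\log p/n}$. Let $j$ be an index with*
$$|\beta_j^0|\le c_0\sqrt{\log p/n},\qquad\max_{k\ne j}|H_{jk}|\le r/h_b.$$
*With probability at least $1-Cbp^{-c}$, every $r$-stable sequence of stationary points, under any tuning, has $\widehat\beta_{l,j}=0$ for all $l\le b$.*

*Moreover, if $s\ge2$ and $M$ exceeds an absolute constant, there is a distribution satisfying Assumptions 1–3 for which, with probability at least $1-Cbp^{-c}$, every such sequence has*
$$\|\widehat\beta_b-\beta^0\|_2\ge c\sqrt{s\log p/n}.$$

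The missed coefficients can exceed the offline detection level $\sqrt{\log p/N_b}$ by a factor of order $\sqrt b$. The range of $b$ is narrower than in Theorem 2. When $r\asymp s\sqrt{\log p/n}$ and the bandwidth is a small constant multiple of $(\log p/n)^{1/4}$, the scaling condition holds for $b=o\{(n/\log p)^{1/4}/s^2\}$.

## 4. Conclusion

We have obtained matching upper and lower bounds for the online lasso estimator of the DCSVM. With equal batch sizes, omitting the linear term costs a factor $b$ under the usual tuning and a factor $\sqrt b$ under the best stable tuning. The loss therefore belongs to the estimator and cannot be removed by a sharper analysis. These results support keeping the historical gradient, as in Gao et al. (2026) and Ham et al. (2026), or letting the batches grow geometrically.

Some questions remain. Our lower bounds do not cover sequences that leave the stable region and later return. When $p$ is too small for (3.3), Lemma 1 does not apply and smaller penalties may help. Finally, the debiased estimator of Rao et al. (2025) does store the historical gradients. Our lower bounds do not apply to it, and we have not determined how many batches its confidence intervals can tolerate.

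## Supplementary Materials

### S1. Technical Lemmas

Write
$$\tau_l=N_l\lambda_l,\quad\nu_l=\sqrt{n_l\log p},\quad\omega_l=\frac{\sqrt{\log p}}{h_l},\quad\delta_l=\widehat\beta_l-\widehat\beta_{l-1},\quad W_l=\|\Delta_l\|_{Q_l}^2.$$
Since $Q_0=0$, we may set $\widehat\beta_0=\beta^0$. We may also assume that $p$ exceeds a large constant, as the probability bounds are otherwise trivial.

Each of (3.1) and (3.2) implies
$$h_l\le Mc_0,\qquad s\omega_l^2\le c_0^2n_l,\tag{S.1}$$
which we assume throughout this section. In particular, $\omega_l\le\sqrt{n_l}$ and $\omega_l^2h_l\le\nu_l$.

Let $e=1-z^\top\beta^0$, $\bar K(t)=16M(1+|t|)^{-4}$ and $\bar K_h(t)=\bar K(t/h)/h$. Assumption 4 gives
$$|K_h(e-u)-K_h(e-u')|\le\bar K_h(e)\,|u-u'|/h\qquad\text{for }|u|,|u'|\le h.\tag{S.2}$$

**Lemma S1.** *For $h\le Mc_0$, we have $\|H\|_2\le C$ and*
$$\|\mathbb E\psi_h(e)z\|_2\le Ch^2,\qquad\|\mathbb EK_h(e)zz^\top-H\|_2\le Ch,$$
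$$\|\mathbb E\bar K_h(e)zz^\top\|_2\le C,\qquad\operatorname{Cov}\{\psi_h(e)z\}\succeq cI.$$

*Proof.* Fix a unit vector $v$. Let $g$ be the conditional density of $z_d$ given $(y,x_{-d})$, and put $\zeta_t=(1-t-z_{-d}^\top\beta^0_{-d})/\beta_d^0$. For $k=1,2$, the signed measure $B\mapsto\mathbb E\{(v^\top z)^k1(e\in B)\}$ has density
$$a_k(t)=|\beta_d^0|^{-1}\,\mathbb E\{(v_d\zeta_t+v_{-d}^\top z_{-d})^kg(\zeta_t)\}.$$
Since $g$ vanishes outside $[-M,M]$, Assumptions 1 and 3 give $|a_k|+|a_k'|\le C$. Also $v^\top Hv=a_2(0)$. The three spectral norm bounds follow.

The optimality of $\beta^0$ gives $\mathbb E\{z1(e>0)\}=0$. The function $\psi_h(t)-1(t>0)$ is odd away from zero, and its absolute value is at most $C(1+|t|/h)^{-3}$. Hence
$$|\mathbb E\psi_h(e)v^\top z|=\Big|\int\{\psi_h(t)-1(t>0)\}\{a_1(t)-a_1(0)\}\,dt\Big|\le Ch^2.$$

Finally, $\psi_h\ge1/2$ on $[0,\infty)$, and $a_2\ge1/(2M)$ on an interval $[0,c]$. Thus $\mathbb E\{\psi_h(e)v^\top z\}^2\ge c$, while the squared mean is at most $Ch^4$. ∎

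Decompose $\nabla F_l(\beta^0)=\mu_l+\xi_l$, where $\mu_l$ is the mean. By Lemma S1, $\|\mu_l\|_2\le Cn_lh_l^2$. Put
$$A_l=\nabla^2F_l(\beta^0),\qquad\bar A_l=\sum_{i\in\mathcal D_l}\bar K_{h_l}(e_i)z_iz_i^\top.$$
Below, $I$ denotes either $\{l\}$ or $\{1,\ldots,l\}$, and $n_I=\sum_{k\in I}n_k$.

**Lemma S2.** *There is an event $\mathcal E$ of probability at least $1-C/p$ on which, for all $l\le b$,*
$$\|\xi_l\|_\infty\le C\nu_l,\qquad\Big\|\sum_{k\le l}\xi_k\Big\|_\infty\le C\sqrt{N_l\log p},\qquad\|A_l-\mathbb EA_l\|_{\max}\le C\nu_l/h_l.$$
*On the same event, for $\Gamma=\sum_{k\in I}(A_k-\mathbb EA_k)$ or $\Gamma=\sum_{k\in I}(\bar A_k-\mathbb E\bar A_k)$,*
$$|v^\top\Gamma v|\le\frac{n_I}{30M}\|v\|_2^2+C\omega_l^2\|v\|_1^2\qquad\text{for all }v.\tag{S.3}$$

*Proof.* The first three bounds follow from Hoeffding's inequality and $b\le p$.

For (S.3), let $\epsilon=1/(1620M)$. For a fixed unit vector $v$, the summands of $v^\top\Gamma v$ are independent and centered, with sub-exponential norm at most $C/h_l$. Bernstein's inequality gives
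$$P(|v^\top\Gamma v|>\epsilon n_I)\le2\exp(-cn_Ih_l^2).$$
Let $q=\lfloor c'n_Ih_l^2/\log p\rfloor$ for a small constant $c'$. By (S.1), $q\ge1$. Take a $1/4$-net of the unit sphere on each support of size $\min(2q,p)$, with at most $(9p)^{2q}$ points in all. A union bound shows that $|v^\top\Gamma v|\le2\epsilon n_I$ for all $2q$-sparse unit vectors, except with probability $2\exp(-cn_Ih_l^2/2)\le2p^{-2}$.

Lemma 12 of Loh and Wainwright (2012) states that a bound $|v^\top\Gamma v|\le t$ on $2q$-sparse unit vectors implies $|v^\top\Gamma v|\le27t(\|v\|_2^2+\|v\|_1^2/q)$ for all $v$. This gives (S.3), and a union bound over $l$ finishes the proof. ∎

For a small constant $\eta\le1/M$, call $\beta$ *$l$-local* if $\|\beta-\beta^0\|_1\le\eta h_l$. Part (c) below is a version of the potential inequality used in online convex optimization (Hazan et al., 2007).

**Lemma S3.** *The following statements hold on $\mathcal E$.*

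*(a) If $G=\sum_{k\in I}\nabla^2F_k(\beta_k)$ and each $\beta_k$ is $k$-local, then for all $v$,*
$$|v^\top Gv-n_Iv^\top Hv|\le\tfrac1{10}n_Iv^\top Hv+C\omega_l^2\|v\|_1^2.\tag{S.4}$$
*Consequently,*
$$c\sqrt{n_I}\|v\|_2-C\omega_l\|v\|_1\le\|v\|_G\le C\sqrt{n_I}\|v\|_2+C\omega_l\|v\|_1.\tag{S.5}$$

*(b) If $\beta=\beta^0+\Delta$ is $l$-local, then for all $v$,*
$$|v^\top\{\nabla F_l(\beta)-\xi_l\}|\le Cn_l(\|\Delta\|_2+h_l^2)\|v\|_2+C\nu_l\|v\|_1\|\Delta\|_1/h_l.\tag{S.6}$$

*(c) If $\widehat\beta_l$ is $l$-local and satisfies (2.2), then*
$$W_l-W_{l-1}+cn_l\|\Delta_l\|_2^2\le-2\tau_l\kappa_l^\top\Delta_l+C\nu_l\|\Delta_l\|_1+Cn_lh_l^4.\tag{S.7}$$

*Proof.* (a) Lemma S1 and (S.3) give
$$\sum_{k\in I}v^\top\bar A_kv\le Cn_I\|v\|_2^2+C\omega_l^2\|v\|_1^2.\tag{S.8}$$
By (S.2), $|v^\top(G-\sum_{k\in I}A_k)v|$ is at most $M\eta$ times the left side of (S.8). Combine this with (S.3) and $\|\mathbb EA_k-n_kH\|_2\le Cn_kh_k$. For small $\eta$ and $c_0$, each of the three contributions has coefficient at most $n_I/(30M)$ on $\|v\|_2^2$. Assumption 2 then yields (S.4), and (S.5) follows.

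(b) We have $\nabla F_l(\beta)=\xi_l+\mu_l+\widetilde G\Delta$, where $\widetilde G=\int_0^1\nabla^2F_l(\beta^0+t\Delta)\,dt$. This matrix also satisfies (S.4) and (S.5). Apply $|v^\top\widetilde G\Delta|\le\|v\|_{\widetilde G}\|\Delta\|_{\widetilde G}$, and use $\omega_l^2\le\omega_l\sqrt{n_l}=\nu_l/h_l$.

(c) Let $G=\nabla^2F_l(\widehat\beta_l)$, and define $\widetilde G$ as in (b) with $\Delta=\Delta_l$. Then
$$2\Delta_l^\top Q_{l-1}\delta_l\ge\|\Delta_l\|_{Q_{l-1}}^2-W_{l-1}=W_l-W_{l-1}-\Delta_l^\top G\Delta_l.$$
Multiplying (2.2) by $2\Delta_l^\top$ therefore gives
$$W_l-W_{l-1}+\Delta_l^\top(2\widetilde G-G)\Delta_l\le-2\Delta_l^\top(\xi_l+\mu_l+\tau_l\kappa_l).$$
By (S.4) and $\omega_l^2\|\Delta_l\|_1\le\nu_l$, the quadratic term is at least $0.7n_l\Delta_l^\top H\Delta_l-C\nu_l\|\Delta_l\|_1$. Bound the term in $\xi_l$ by Lemma S2, and the term in $\mu_l$ by Young's inequality. ∎

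**Lemma S4.** *Let $m=\lceil p^{1-1/M}\rceil$. There is a constant $c_1\in(0,1]$ such that, for each $l$, with probability at least $1-Cp^{-c}$, at least $m$ coordinates of $\xi_l$ have absolute value at least $4c_1\nu_l$.*

*Proof.* We use the Sudakov minoration for independent random signs $\varepsilon_i$ (Talagrand, 2014, Section 5.3). If vectors $t_1,\ldots,t_q$ have pairwise $\ell_2$-distances at least $a$ and $\ell_\infty$-norms at most $u$, then, for a universal $c>0$,
$$\mathbb E\max_{j\le q}\sum_i\varepsilon_it_{ji}\ge c\min(a\sqrt{\log q},\,a^2/u).$$

Write $\xi_l=\sum_iX_i$. The $X_i$ are independent and centered, with $\|X_i\|_\infty\le2M$ and covariance at least $cI$ by Lemma S1. By Hoeffding's inequality and (S.1), with probability at least $1/2$ we have $\sum_i(X_{ij}-X_{ik})^2\ge cn_l$ for all $j\ne k$.

Let $J$ be a set of $q=\lfloor p/(2m)\rfloor\ge p^{1/(2M)}$ coordinates. Symmetrization and the minoration, applied conditionally on the $X_i$, give
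$$\mathbb E\max_{j\in J}|\xi_{l,j}|\ge\frac12\,\mathbb E\max_{j\in J}\Big|\sum_i\varepsilon_iX_{ij}\Big|\ge8c_1\nu_l$$
for some constant $c_1\in(0,1]$. The bounded differences inequality then gives $P(\max_{j\in J}|\xi_{l,j}|<4c_1\nu_l)\le p^{-c}$.

Choose $2m$ disjoint sets of this size. By Markov's inequality, the probability that more than $m$ of them contain no such coordinate is at most $2p^{-c}$. ∎

### S2. Proof of Theorem 1

Work on $\mathcal E$. We repeatedly use the inequality
$$\|\beta^0+\Delta\|_1-\|\beta^0\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2.\tag{S.9}$$
We prove by induction that $\widehat\beta_l$ is $l$-local and that
$$W_l\le B_1sN_l\theta_l^2,\qquad\|\Delta_l\|_2\le B_2\sqrt s\,\theta_l,\qquad\|\widehat\beta_l\|_1-\|\beta^0\|_1\le B_3s\theta_l.\tag{S.10}$$
By (S.9), these bounds give $\|\Delta_l\|_1\le(2B_2+B_3)s\theta_l$, and hence the theorem.

The constants $B_1,B_2,B_3\ge1$ are chosen in this order. Constants denoted by $C_*$ may depend on them, and $c_0$ is chosen last.

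Fix $l$, assume the claim at all earlier times, and drop the index $l$ from $n,N,h,\theta,\tau,\nu,\omega,\delta$. The hypotheses give
$$\nu\le\tau/C_0,\qquad nh^2\le M\sqrt s\,\tau,\qquad\theta_{l-1}\le\theta\sqrt{N/N_{l-1}}\le\sqrt M\,\theta\quad(l\ge2).$$

*Step 1: localization.* Consider the convex function
$$\Phi(\Delta)=F_l(\beta^0+\Delta)-F_l(\beta^0)+\tau(\|\beta^0+\Delta\|_1-\|\beta^0\|_1).$$
For $\|\Delta\|_1\le\eta h$, Taylor's formula, (S.4) and (S.9) give
$$\Phi(\Delta)\ge cn\|\Delta\|_2^2+(\tau-C\nu)\|\Delta\|_1-C\sqrt s\,\tau\|\Delta\|_2\ge\frac\tau2\|\Delta\|_1-Cs\tau\theta.\tag{S.11}$$
In the same way, $\Phi(\Delta)\le Cn\|\Delta\|_2^2+2\tau\|\Delta\|_1+Cs\tau\theta$.

By induction, $\|\Delta_{l-1}\|_1\le C_*s\theta\le\eta h$. Comparing the objective in (2.1) at $\widehat\beta_l$ and at $\widehat\beta_{l-1}$ therefore yields
$$\Phi(\Delta_l)\le\Phi(\Delta_{l-1})\le C_*s\tau\theta.$$
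Since $h\ge s\theta/c_0$, (S.11) shows that $\Phi$ exceeds this bound on the sphere $\|\Delta\|_1=\eta h$. By convexity and $\Phi(0)=0$, it also exceeds it outside the sphere. Hence $\widehat\beta_l$ is $l$-local, and (S.11) gives
$$\|\Delta_l\|_1\le C_*s\theta.\tag{S.12}$$

*Step 2: the $\ell_2$-bound.* We have $\kappa_l^\top\Delta_l\ge\|\widehat\beta_l\|_1-\|\beta^0\|_1$. Insert this and (S.9) into (S.7), and apply Young's inequality, to obtain
$$W_l-W_{l-1}+cn\|\Delta_l\|_2^2\le Csn\theta^2.$$
Since $\omega^2\|\Delta_l\|_1^2\le\log p\le n\theta^2$, (S.4) gives
$$cN\|\Delta_l\|_2^2-Cn\theta^2\le W_l\le CN\|\Delta_l\|_2^2+Cn\theta^2.\tag{S.13}$$
As $N_l\theta_l^2$ is nondecreasing, there are constants $c_2$ and $C_2$ such that
$$(1+c_2n/N)W_l\le W_{l-1}+C_2sn\theta^2\le sN\theta^2(B_1+C_2n/N).$$
Choosing $B_1\ge C_2/c_2$ proves the first bound in (S.10). The second follows from (S.13) for a suitable $B_2$. These two constants are now fixed and depend only on $M$.

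*Step 3: the $\ell_1$-bound.* For $l=1$, we have $\Phi(\Delta_1)\le0$, so (S.11) proves the third bound once $B_3\ge C$.

For $l\ge2$, put $a=B_3s\theta n/N_{l-1}$. Suppose first that $\|\widehat\beta_l\|_1\le\|\widehat\beta_{l-1}\|_1-a$. Then the third bound follows from the induction hypothesis and $\theta_{l-1}\le\theta(1+n/N_{l-1})$. We may therefore assume
$$\|\widehat\beta_{l-1}\|_1-\|\widehat\beta_l\|_1\le a\le MB_3s\tau/N.\tag{S.14}$$

Let $J$ be the support of $\widehat\beta_l$, and put
$$k=|J|,\qquad D=\|\delta\|_{Q_{l-1}},\qquad\chi=\sqrt N D/\tau.$$
We show that $k\le CB_3s$. The left side of (S.14) is at least $\|\delta_{J^c}\|_1-\|\delta_J\|_1$, so
$$\|\delta\|_1\le2\sqrt k\|\delta\|_2+a.\tag{S.15}$$
By (S.6) and Step 2,
$$|v^\top\nabla F_l(\widehat\beta_l)|\le C\nu\|v\|_1+C\sqrt s\,\tau\|v\|_2\qquad\text{for all }v.$$
Multiply (2.2) by $\delta^\top$. Since $-\kappa_l^\top\delta\le a$ by (S.14), we obtain
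$$D^2\le C\nu\|\delta\|_1+C\sqrt s\,\tau\|\delta\|_2+\tau a.\tag{S.16}$$
Together with (S.12), Step 2 and the induction hypothesis, this gives the crude bound $D^2\le C_*s\tau^2/n$. By (S.1), it follows that $\omega D\le C_*c_0\tau$.

Next multiply (2.2) by $(\kappa_l)_J^\top$, as in the standard sparsity bound for the lasso (Bickel et al., 2009). By (S.5),
$$k\tau\le C(\sqrt{Nk}+\omega k)D+C\nu k+C\tau\sqrt{sk}.$$
The terms $C\omega kD$ and $C\nu k$ can be absorbed into the left side. Therefore
$$\sqrt k\le C(\chi+\sqrt s),\qquad\text{and hence}\qquad\omega\sqrt{k/N}\le C_*c_0.\tag{S.17}$$

The lower bound in (S.5), together with (S.15), gives
$$\sqrt N\|\delta\|_2\le CD+C\omega\sqrt k\|\delta\|_2+C\omega a.$$
The middle term is absorbed by (S.17). For small $c_0$, (S.1) and (S.14) give $\omega a\le\tau\sqrt{s/N}$. Thus
$$N\|\delta\|_2/\tau\le C(\chi+\sqrt s).\tag{S.18}$$

Multiply (S.16) by $N/\tau^2$ and insert (S.14), (S.15), (S.17) and (S.18). This yields
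$$\chi^2\le\frac C{C_0}(\chi+\sqrt s)^2+C\sqrt s(\chi+\sqrt s)+CB_3s.$$
For large $C_0$, we conclude that $\chi^2\le CB_3s$, and so $k\le CB_3s$. Consequently,
$$\|\widehat\beta_l\|_1-\|\beta^0\|_1\le\|\Delta_l\|_1\le\sqrt{k+s}\,\|\Delta_l\|_2\le C_3\sqrt{B_3}\,s\theta,$$
where $C_3$ does not depend on $B_3$. Choosing $B_3\ge C_3^2$ closes the induction. ∎

### S3. Proof of Lemma 1

Work on the intersection of $\mathcal E$ and the event of Lemma S4, and drop the index $l$ as before. By (3.2), stability makes each $\widehat\beta_k$ a $k$-local point. Inequality (S.6) becomes
$$|v^\top\{\nabla F_l(\widehat\beta_l)-\xi_l\}|\le Cnr\|v\|_2+Cc_0\nu\|v\|_1.\tag{S.19}$$

Suppose that $\tau<2c_1\nu$. Multiply (2.2) by $\delta^\top$. Since $\|\delta\|_1\le2r$ and $\nu\le nr$, we obtain $\|\delta\|_{Q_{l-1}}^2\le Cnr^2$.

Let $v$ equal the sign of $\xi_l$ on $m$ coordinates supplied by Lemma S4, and zero elsewhere. Multiplying (2.2) by $v^\top$ and using (S.5) and (S.19) gives
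$$4c_1\nu m\le v^\top\xi_l\le\tau m+C(\sqrt{Nm}+\omega m)\sqrt n\,r+Cnr\sqrt m+Cc_0\nu m.$$
Here $\omega\sqrt n\,r=\nu r/h\le c_0\nu$. By (3.3),
$$nr\sqrt m\le\sqrt{Nmn}\,r\le m\sqrt n=\nu m/\sqrt{\log p}.$$
It follows that $2c_1\le C\{c_0+(\log p)^{-1/2}\}$. This is false for small $c_0$ and large $p$. ∎

### S4. Proof of Theorem 2

Let $T=\sum_l\tau_l=N_b\Lambda_b$ and $V=\sum_l\nu_l=N_b\rho_b$.

(a) The sum of $\nu_l$ over the batches at which the event of Lemma 1 fails has expectation at most $Cp^{-c}V$. By Markov's inequality, this sum is at most $V/2$ with probability at least $1-Cp^{-c}$. On that event, every stable sequence has $T\ge c_1V$.

(b) Work on $\mathcal E$, and suppose that $T\ge c_1V$. By (3.2) and (3.4),
$$\sum_ln_lh_l^4\le\frac r{\sqrt s}\sum_ln_lh_l^2\le c_0rV.$$
Summing (S.7) over $l$, and using $W_0=0$ and $W_b\ge0$, gives
$$\sum_ln_l\|\Delta_l\|_2^2\le Cr(T+V)\le CrT.\tag{S.20}$$

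With $t_i=z_i^\top\Delta_l$, the remainder in (2.3) is
$$R_l=\sum_{i\in\mathcal D_l}z_it_i\int_0^1\{K_{h_l}(e_i-t_i)-K_{h_l}(e_i-ut_i)\}\,du.$$
By (S.2) and (S.8),
$$\|R_l\|_\infty\le\frac M{h_l}\Delta_l^\top\bar A_l\Delta_l\le\frac C{h_b}\big(n_l\|\Delta_l\|_2^2+\nu_lr\big).$$
Hence (S.20) gives
$$\sum_l\|R_l\|_\infty\le CrT/h_b\le Cc_0T.$$

Let $\sigma=\operatorname{sgn}(\beta^0)$. At most $s/4$ coordinates of $\Delta_l$ have absolute value $4r/s$ or more. On the other coordinates of $S$, (3.4) gives $\kappa_{l,j}=\sigma_j$. Thus $\sigma^\top\kappa_l\ge s/2$ for every $l$. Multiplying (2.3) by $\sigma^\top$ yields
$$\frac{sT}2\le|\sigma^\top Q_b\Delta_b|+Cs\sqrt{N_b\log p}+C\sqrt s\sum_ln_lh_l^2+Cc_0sT.$$
By (S.5), (S.1) and $\omega_br\le\sqrt{\log p}$,
$$|\sigma^\top Q_b\Delta_b|\le C\sqrt{sN_b}\,\big(\sqrt{N_b}\|\Delta_b\|_2+\sqrt{\log p}\big).$$
Finally, $\sqrt{N_b\log p}=V/\sqrt{b_*}$. Using (3.4) and $V\le T/c_1$, we arrive at
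$$\frac{sT}2\le C\sqrt s\,N_b\|\Delta_b\|_2+C(c_0+C_0^{-1/2})sT.$$
The last term is at most $sT/4$ for small $c_0$ and large $C_0$. Therefore $\|\Delta_b\|_2\ge c\sqrt s\,T/N_b$. ∎

### S5. Proof of Corollary 1

Take $r=c_0h_b$. The left side of (3.2) equals $2s\sqrt{\log p/n}$, and its ratio to $h_b$ is $2(s^3b\log p/n)^{1/4}=o(1)$. Also $b^{-1}\sum_lh_l^2\le2\sqrt s\,\rho_b/\sqrt b$. Thus (3.2) and (3.4) eventually hold.

For (i), apply Theorem 1 with $\theta_l=C_\lambda\sqrt{l\log p/n}$. Then
$$\max_l\frac{s\theta_l}{h_l}=\frac{s\theta_b}{h_b}=C_\lambda\Big(\frac{s^3b^3\log p}n\Big)^{1/4}=o(1).$$
This gives the upper bound and $r$-stability. Since $\Lambda_b=b^{-1}\sum_l\theta_l\ge2\theta_b/3$, Theorem 2(b) gives the lower bound.

Part (ii) follows in the same way, with $\theta_l=\Lambda_b=C_\lambda\sqrt{\log p/n}$.

For (iii), the conditions $s^3\log p\le N_b\le p$ give, for large $p$,
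$$N_br^2\le\sqrt{sN_b\log p}\le p^{2/3}(\log p)^{1/3}\le p^{3/4}.$$
So (3.3) holds, and both parts of Theorem 2 apply. ∎

### S6. Proof of Proposition 1

In this proof, constants may also depend on $n$ and on the constants in the two schedules. We have $\tau_l\ge cl^{1/2}$, $\|\nabla F_l\|_\infty\le Mn$ and $\|Q_l\|_{\max}\le Cl^{5/4}$. Since $|t|K_{h_l}(1-t)\le C/h_l$, we also have $\beta^\top\nabla^2F_l(\beta)\beta\le Cl^{1/4}\|\beta\|_1$.

Let $U_l=\|\widehat\beta_l\|_{Q_l}$, so that $U_l\le Cl^{5/8}\|\widehat\beta_l\|_1$. Multiplying (2.2) by $2\widehat\beta_l^\top$ gives, for large $l$,
$$U_{l-1}^2-U_l^2\ge(2\tau_l-2Mn-Cl^{1/4})\|\widehat\beta_l\|_1\ge cl^{-1/8}U_l.\tag{S.21}$$
In particular, $U_l\le U_{l-1}$.

If $\widehat\beta_l\ne0$, then $\|\kappa_l\|_\infty=1$, and (2.2) gives $\tau_l\le Mn+Cl^{5/8}(U_l+U_{l-1})$. Hence $U_{l-1}\ge cl^{-1/8}$. It follows that $U_{l-1}-U_l\ge cl^{-1/8}$: this is immediate if $U_l\le U_{l-1}/2$, and follows from (S.21) otherwise.

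Since $\sum_ll^{-1/8}=\infty$, there is a large $l$ with $\widehat\beta_l=0$. Then $U_l=0$, and the preceding lower bound forces every later estimate to be zero. ∎

### S7. Proof of Theorem 3

Write $\nu=\sqrt{n\log p}$. Consider the event on which $\mathcal E$ holds, the conclusion of Lemma 1 holds for every $l$, and $\max_l|\xi_{l,j}|\le c_1\nu/M^2$. By Hoeffding's inequality and a union bound, it has probability at least $1-Cbp^{-c}$.

Let $\|\beta-\beta^0\|_1\le r$. By (S.2), the Cauchy–Schwarz inequality and (S.8),
$$\|\nabla^2F_l(\beta)-A_l\|_{\max}\le\frac{Mr}{h_l}\max_k(\bar A_l)_{kk}\le\frac{Cnr}{h_b}.$$
Lemmas S1 and S2 and (3.2) also give $\|A_l-nH\|_{\max}\le C\nu/h_l+Cnh_l\le Cnr/h_b$. Hence
$$\|\nabla^2F_l(\beta)-nH\|_{\max}\le Cnr/h_b.\tag{S.22}$$

Suppose that $l=1$ or $\widehat\beta_{l-1,j}=0$. In the $j$th coordinate of (2.2), write $\nabla F_l(\widehat\beta_l)=\xi_l+\mu_l+\widetilde G\Delta_l$ as in Lemma S3. Apply (S.22) to $\widetilde G$ and to each summand of $Q_{l-1}$. Since $\|\delta_l\|_1\le2r$ and $|H_{jk}|\le r/h_b$ for $k\ne j$, we obtain
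$$|N_lH_{jj}\widehat\beta_{l,j}+\tau_l\kappa_{l,j}|\le|\xi_{l,j}|+Cn\big(h_l^2+|\beta_j^0|+br^2/h_b\big)\le(c_1/M^2+Cc_0)\nu.$$
If $t=|\widehat\beta_{l,j}|>0$, then by (3.5) the left side is at least
$$N_l\{t/M+(\lambda_l-Mt)_+\}\ge\tau_l/M^2\ge2c_1\nu/M^2.$$
This is a contradiction for small $c_0$. Induction on $l$ proves the first claim.

For the second claim, let $u$ have a fixed smooth, compactly supported density $f$ with $f(1)>0$ and $\mathbb E\{u1(u<1)\}=0$. Let $y,z_2,\ldots,z_p$ be independent random signs, independent of $u$. Put
$$a=c_0\sqrt{\log p/n},\qquad z_1=u-a(z_2+\cdots+z_s),\qquad x=yz.$$
By (3.2), $sa\le1/2$. The vector $\beta^0=(1,a,\ldots,a,0,\ldots,0)^\top$, with $s$ nonzero entries, satisfies $z^\top\beta^0=u$ and $\mathbb E\{z1(u<1)\}=0$. It therefore minimizes the hinge risk.

Moreover, $H=f(1)BB^\top$, where $B$ is the matrix that maps $(u,z_2,\ldots,z_p)$ to $z$, and $\|B-I\|_2\le1/2$. Thus Assumptions 1–3 hold with an absolute constant. For $2\le j\le s$, the only nonzero off-diagonal entry in row $j$ of $H$ is $H_{j1}=-af(1)$, whose absolute value is at most $r/h_b$.

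The first claim therefore applies to each of these $s-1$ indices. By Markov's inequality, with probability at least $1-Cbp^{-c}$ its conclusion holds for at least half of them. Then $\|\widehat\beta_b-\beta^0\|_2\ge a\sqrt{(s-1)/2}$. ∎
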